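# Controlled Markov Set-Chains Without Irreducibility: Cesàro and Abel Optima over Markov Policies Can Differ

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a finite controlled Markov set-chain, a policy earns an interval of rewards, and intervals are compared at both ends. We optimize over all Markov policies, deterministic or randomized, with no irreducibility condition.

For each positively weighted sum of the two ends, we construct a model whose optimal $T$-horizon averages and optimal discounted averages both converge at every state, but have different limits at one state. At that state the two limits exist and differ for every continuous, strictly increasing criterion on intervals. In models with a known transition graph, both optimal sums can diverge, or the first can converge while the second stays above its limit.

We also give a six-state model, with some zero lower bounds, in which every Markov policy is strictly dominated under the average criterion.

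**Keywords:** Controlled Markov set-chains, average reward, vanishing discount, Tauberian theorem, Hurwicz criterion, coupling.

## 1 Introduction and notations

A Markov set-chain [3] describes a system whose transition matrix may change at every step and is known only to lie between two given matrices. Kurano, Song, Hosaka and Huang [7] added actions and discounted rewards (see also [1]). A policy then earns an interval, running from its worst to its best expected reward.

Average-optimal policies for the interval order were obtained by Hosaka and Kurano [4] under a scrambling condition, and by Song, Hosaka and Kurano [11] under irreducibility. Both papers compare stationary policies only. The vanishing discount approach was taken in [5].

For one end of the interval alone, neither restriction is needed. The optimal finite-horizon and discounted averages have a common limit, attained by a stationary policy [2,12,14]. More generally, in dynamic programming [8] and in zero-sum stochastic games [16], convergence of either family uniformly in the state implies convergence of the other to the same limit. On a finite state space such uniformity is automatic.

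We ask whether these conclusions survive when both ends count, irreducibility is dropped, and all the Markov policies defined in [11] compete. They do not, even if randomization is allowed.

* Both limits can exist at every state, with the discounted limit strictly larger at one state (Theorem 4.1).
* Even with a known transition graph, both limits can fail to exist, or the discounted values can stay above an existing finite-horizon limit (Theorem 4.2).
* There may be no average-optimal Markov policy (Theorem 5.1).

The first two statements hold for each positively weighted sum of the two ends, with a model depending on the weights. The models for the first and third contain possible transitions whose lower bound is zero. We make no claim about history-dependent policies. The constants are not optimized, and the gaps in Section 4 are very small relative to the largest reward.

Unequal limits are known in dynamic programming with infinitely many states [8], but there the inequality goes the other way. Indeed, a discounted average is a mixture of Cesàro averages. So in an ordinary Markov decision process with bounded rewards, the discounted limit cannot exceed the finite-horizon limit.

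The closest earlier counterexamples to convergence are those of Vigeral [13] for games with compact action sets, Ziliotto [15] for games with hidden states, and Renault and Ziliotto [10] for equilibrium payoff sets. From [15] we take the idea of confining the available absorption risks to a geometric sequence. The auxiliary problem in Section 2 is a half-blind game in the sense of Kelmendi and Gimbert [6]. Our decision maker, however, has finitely many actions and sees the state. The key step, Lemma 3.1, shows that concern for both ends of the interval can make this information almost useless.

We now fix the notation. A *model* consists of finite sets $S$ and $A$, a reward $r(i,a)$, and non-empty sets of probability vectors, called *rows*,
$$q(i,a)=\{q \mid \underline q(\cdot|i,a)\le q\le \overline q(\cdot|i,a)\}.$$
It has *fixed supports* if $\underline q(j|i,a)>0$ whenever $\overline q(j|i,a)>0$, so that the transition graph is known. We allow negative rewards and state-dependent action sets. Adding a constant and duplicating actions restores the conventions of [11]. Transitions that are not mentioned have probability zero.

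A *policy* is a sequence $\pi=(f_1,f_2,\dots)$ of maps from $S$ to $A$. In a *randomized policy*, $f_t(i)$ is a distribution on $A$. All theorems below hold for both classes.

A process is *admissible* for $\pi$ if, with respect to some filtration, its action at time $t$ is drawn according to $f_t$, and the conditional law of its next state lies in $q(i,a)$ for the current state and action. Given summable non-negative weights $\omega_t$ and an initial state, the values of
$$\mathbb E\sum_{t\ge1}\omega_t\,r(i_t,a_t)$$
over admissible processes form a closed interval. Both ends are attained by rows depending only on time, state and action. This follows from backward induction [9], truncation and compactness.

For the initial state $i$, we denote this interval by
$$v_T(\pi)_i=[\underline v_T(\pi)_i,\overline v_T(\pi)_i]\quad\text{if }\omega_t=T^{-1}1_{\{t\le T\}},$$
$$v_\beta(\pi)_i=[\underline v_\beta(\pi)_i,\overline v_\beta(\pi)_i]\quad\text{if }\omega_t=(1-\beta)\beta^{t-1}.$$
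Thus $v_T$ is already divided by $T$.

Write $[c,c']\ge[d,d']$ if $c\ge d$ and $c'\ge d'$. Vectors of intervals are compared componentwise, and $>$ means $\ge$ and $\neq$. For a fixed $\gamma>0$, put
$$H_T(i)=\sup_\pi\{\underline v_T(\pi)_i+\gamma\,\overline v_T(\pi)_i\},\qquad
H_\beta(i)=\sup_\pi\{\underline v_\beta(\pi)_i+\gamma\,\overline v_\beta(\pi)_i\}.\tag{1.1}$$
Up to the factor $1+\gamma$, this is the Hurwicz criterion.

Section 2 analyses a small model under policies that ignore the state. Section 3 shows how (1.1) enforces that restriction. The limits of $H_T$ and $H_\beta$ are studied in Section 4, and average-optimal policies in Section 5.

## 2 Blind policies and preliminary lemmas

Throughout, $\varepsilon=10^{-3}$ and $0<\theta\le\frac12$.

The model $G_\theta$ has four *live* states $u_0,u_1,m_0,m_1$ and two absorbing states $z_0,z_1$. The reward $r(x)$ of a state is its subscript. Let $\mathcal R$ be the set of distributions on the live states with
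$$q(u_0)=q(u_1)=\varepsilon,\qquad q(m_0),\,q(m_1)\in[\varepsilon,1-3\varepsilon].$$
The initial distribution is any member of $\mathcal R$. There are two actions.

| state | action $\mathsf C$ (continue) | action $\mathsf E$ (end) |
|---|---|---|
| $u_j$ | stay | move by a row of $\mathcal R$ |
| $m_j$ | stay with probability $\varepsilon^2$, otherwise go to $u_j$ | go to $z_{1-j}$ with probability $\theta$, otherwise move by a row of $\mathcal R$ |

All these sets of rows are intervals with fixed supports.

A *word* $\mathbf a=(a_1,a_2,\dots)$ is the blind policy that takes action $a_t$ at time $t$ in every state. Cutting after each $\mathsf E$ divides time into *blocks* $\mathsf C^{n-1}\mathsf E$, possibly followed by one infinite block.

We shall need two properties of $G_\theta$. First,
$$\text{every row from a live state gives }\{u_0,u_1\}\text{ probability at least }\varepsilon.\tag{2.1}$$
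Second, every process $Z$ admissible for a word satisfies
$$\mathbb P(Z_t=u_j)\ge\varepsilon\,\mathbb P(Z_t\text{ is live})\qquad(j=0,1).\tag{2.2}$$
In fact, equality holds at the start of a block, and $\mathsf C$ neither absorbs mass nor removes it from $u_j$.

Let $w=(w_t)$ be non-negative weights with sum 1. Let $V_\theta(\mathbf a,w)$ be the least value of $\mathbb E\sum_t w_t r(Z_t)$ under $\mathbf a$, and put $V_\theta(w)=\sup_{\mathbf a}V_\theta(\mathbf a,w)$.

A process that is live at the start of a block of length $n$ is absorbed at its end with probability
$$p_n=(1-2\varepsilon)\,\theta\,\varepsilon^{2(n-1)}\qquad(p_\infty=0),$$
whatever rows are used. So the probability $\ell_B$ of being live during a block $B$ depends only on the word. Let $w(B)$ be the weight of $B$, and let $w^+(B)$ be the weight of all later times.

**Lemma 2.1** *$V_\theta(\mathbf a,w)$ differs by at most $2\varepsilon$ from*
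$$\Phi(\mathbf a,w)=\sum_B\ell_B\min\{w(B),\,p_{|B|}\,w^+(B)\}.\tag{2.3}$$

*Proof.* Put $c_B=\ell_Bw(B)$ and $d_B=\ell_Bp_{|B|}w^+(B)$. At every time the process is either live or absorbed, so $\sum_B(c_B+d_B)=1$.

Let $y_B$ be the probability of $m_1$ at the start of $B$, given that the process is live. The expected reward is
$$\sum_B\Big[(y_B+\varepsilon)\,c_B+\Big(1-\frac{y_B}{1-2\varepsilon}\Big)d_B\Big].$$
The $y_B$ range independently over $[\varepsilon,1-3\varepsilon]$, and each summand is affine in $y_B$. At the right endpoint it is within $2\varepsilon(c_B+d_B)$ of $c_B$. At the left endpoint it is within the same distance of $d_B$. Minimizing term by term proves the lemma. ∎

The proof shows that $\Phi\le\frac12$, with equality only if $w(B)=p_{|B|}w^+(B)$ for all blocks. Discounting allows this balance with a single block length. Over a finite horizon the absorption rate would have to grow gradually, and the available rates are too far apart for that.

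To quantify this, define the *uniform* weights of scale $N$ by $w_t=N^{-1}1_{\{t\le N\}}$, for integers $N$. Define the *geometric* weights by $w_t=N^{-1}(1-N^{-1})^{t-1}$, for real $N>1$. Let
$$\Theta=\{\tfrac12(1.1)^{-k}\mid k=0,1,\dots,152\}.$$

**Lemma 2.2**

(i) *For each $\theta$ and either kind of weights,*
$$\liminf_{N\to\infty}V_\theta(w)\le4\varepsilon,\qquad\limsup_{N\to\infty}V_\theta(w)\ge e^{-1}-2\varepsilon.$$

(ii) *For each $\theta$ and uniform weights, $\limsup_{N\to\infty}V_\theta(w)\le0.42+4\varepsilon$.*

(iii) *For geometric weights, $\liminf_{N\to\infty}\max_{\theta\in\Theta}V_\theta(w)\ge\frac{10}{21}-2\varepsilon$.*

*Proof.* By Lemma 2.1 it suffices to estimate $\Phi$. Put $\lambda_n=p_n/n$, so that
$$\varepsilon^2/2\le\lambda_{n+1}/\lambda_n=\varepsilon^2n/(n+1)<\varepsilon^2.\tag{2.4}$$
Call a length $n$ *slow* if $N\lambda_n\le\varepsilon$, *fast* if $N\lambda_n\ge1/\varepsilon$, and *critical* otherwise. By (2.4), at most one length is critical. A critical length is $O(\log N)$, since $\lambda_n$ decreases geometrically.

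Both kinds of weights satisfy $w_t\le1/N$ and $\sum_t tw_t\le N$. The slow blocks contribute to (2.3) at most
$$\frac\varepsilon N\sum_B|B|\,w^+(B)\le\frac\varepsilon N\sum_t tw_t\le\varepsilon,$$
where the first sum is over finite blocks. A fast block has $w(B)\le|B|/N\le\varepsilon p_{|B|}$, so the fast blocks contribute at most $\varepsilon\sum_B\ell_Bp_{|B|}\le\varepsilon$. An infinite block contributes nothing.

Suppose $n$ is critical. Put $x=N\lambda_n$ and $\Delta=n/N$. Then $p_n=x\Delta$, and $\Delta\to0$ as $N\to\infty$. The $k$th critical block of a word has $\ell_B\le(1-x\Delta)^{k-1}$ and ends no earlier than time $kn$. Hence, for uniform weights, the critical blocks contribute at most
$$\sum_{k\ge1}\Delta(1-x\Delta)^{k-1}\min\{1,x(1-k\Delta)^+\}=\psi(x)+o(1),\tag{2.5}$$
with equality for the word that repeats the critical block. This is a Riemann sum for
$$\psi(x)=\int_0^1e^{-xs}\min\{1,x(1-s)\}\,ds=
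\begin{cases}1-(1-e^{-x})/x,&x\le1,\\[2pt]\big(1-(e-1)e^{-x}\big)/x,&x\ge1.\end{cases}$$
For geometric weights the repeating word gives, with $\sigma=(1-1/N)^n$,
$$\Phi=\frac{\min\{1-\sigma,\ x\Delta\sigma\}}{1-(1-x\Delta)\sigma}=\frac{\min\{1,x\}}{1+x}+o(1).\tag{2.6}$$
The errors in (2.5) and (2.6) are uniform for $x\in[\varepsilon,1/\varepsilon]$.

(i) For $N=\lceil1/(\varepsilon\lambda_n)\rceil$ the length $n$ is fast, while
$$N\lambda_{n+1}\le\frac{\varepsilon n+p_{n+1}}{n+1}\le\varepsilon.$$
So no length is critical, and $\Phi\le2\varepsilon$ for every word. For $N=\lceil1/\lambda_n\rceil$ we have $x\to1$ as $n\to\infty$. Then (2.5) tends to $e^{-1}$ and (2.6) tends to $\frac12$.

(ii) It remains to show $\psi\le0.42$. On $(0,1]$ the function $\psi$ increases to $e^{-1}$. For $x\ge1$, use
$$\min_x\{0.42x+(e-1)e^{-x}\}=0.42\Big(1+\log\frac{e-1}{0.42}\Big)>0.42(1+\log4)>1.$$

(iii) For $\theta=\frac12$ and large $N$, take the largest $n$ with $N\lambda_n\ge1$. By (2.4), $N\lambda_n<2\varepsilon^{-2}<(1.1)^{153}$. As $\lambda_n$ is proportional to $\theta$, some $\theta\in\Theta$ gives $1\le x<1.1$. Then (2.6) is at least $1/2.1-o(1)$. ∎

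## 3 Reduction to blind policies

We now place $G_\theta$ inside a model $M_\theta$ in which actions may depend on the state. Put
$$K=\frac2\gamma\,(1+\gamma+4\varepsilon^{-5}),\qquad L=1+\gamma-\gamma K.\tag{3.1}$$
Then $L<0$ and $K>2+2/\gamma$.

The model $M_\theta$ has 17 states: the six of $G_\theta$, eight *gates* $(x,a)$ with $x$ live and $a\in\{\mathsf C,\mathsf E\}$, a *hub* $h$, and two states $g_+,g_-$.

* A live state $x$ has reward $2r(x)$. Action $a\in\{\mathsf C,\mathsf E\}$ leads to the gate $(x,a)$.
* A gate $(x,a)$ has reward 0. The action *pass* has the rows of $G_\theta$ at $x$ under $a$. The action *divert* leads to $h$.
* The hub has reward 0. Action $a\in\{\mathsf C,\mathsf E\}$ leads to each of the four gates $(x,a')$ with $a'\ne a$ with probability $\frac18$, and to each of $g_+,g_-$ with probability in $[\frac18,\frac38]$.
* The states $g_+$ and $g_-$ have rewards $6K-2L$ and $6L-2K$. Both lead to $h$.
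* The state $z_j$ is absorbing with reward $j$.

This model has fixed supports.

Let *round* $t\ge1$ consist of the times $2t+1$ and $2t+2$. Times 1 and 2 are reserved for Section 4. The reward of a round is the mean of its two rewards. For a process $X$ in $M_\theta$, we write $X_t$ for its state at the start of round $t$.

A round starting in a state $x$ of $G_\theta$ has reward $r(x)$. A round starting in $h$ has an expected reward that ranges over $[L,K]$ as the row at $h$ varies. That row has no effect on the law of the state at the start of the next round. Let $\underline r$ and $\overline r$ extend the reward $r$ of $G_\theta$ by $\underline r(h)=L$ and $\overline r(h)=K$. By (3.1),
$$\underline r+\gamma\,\overline r\le1+\gamma,\qquad \underline r\le1,\qquad0\le\overline r\le K.\tag{3.2}$$

Give round $t$ the weight $w_t$. Let $\underline J(\pi)$ be the least expected reward when round 1 starts from a distribution in $\mathcal R$. Let $\overline J(\pi)$ be the greatest expected reward when round 1 starts in $h$.

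The idea is that the process started at the hub occupies the gates of the unwanted action. A policy that uses one of those gates lets the two processes meet, and a Markov policy cannot distinguish them afterwards.

**Lemma 3.1** *Let $w$ be any non-negative weights with sum 1.*

(i) *For each word $\mathbf a$, some deterministic policy has $\underline J=V_\theta(\mathbf a,w)$ and $\overline J=K$.*

(ii) *Every randomized policy $\pi$ satisfies*
$$\underline J(\pi)+\frac\gamma2\big(\overline J(\pi)-K\big)\le V_\theta(w)+2\varepsilon.$$

*Proof.* (i) In round $t$, take $a_t$ at the live states and at $h$. Pass at the gates $(x,a_t)$ and divert at the others. The process started from $\mathcal R$ reproduces $G_\theta$ under $\mathbf a$. The process started in $h$ returns there in every round.

(ii) *Step 1: construction of the processes.* Let $a_t$ be an action that $\pi$ takes at $h$ in round $t$ with probability at least $\frac12$. This defines a word $\mathbf a$. Choose rows, depending only on time, state and action, for the following processes.

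* $Z$ is a process in $G_\theta$ attaining $V_\theta(\mathbf a,w)$.
* $Y$ is a process in $M_\theta$, started in $h$, attaining $\overline J(\pi)$.
* $X$ is a process in $M_\theta$ under $\pi$, with the initial law of $Z$. When passed at $(x,a_t)$ in round $t$, it uses the row of $Z$ at $x$ and time $t$. At $h$ it uses the row giving $L$. Its other rows are fixed arbitrarily.

Let $\xi$ be the first round that $X$ starts in a live state and in which it either takes an action other than $a_t$ or is diverted. Let $\zeta$ be the first round in which $Y$ is passed. Both may be infinite. Couple $X$ and $Z$ so that $X_t=Z_t$ for $t\le\xi$, and take $Y$ independent of $(X,Z)$.

We use Doeblin's coupling. Let $X'$ follow $X$ until $X$ and $Y$ first occupy the same state at the same time, gates included. From then on $X'$ follows $Y$, with one exception: when $Y$ enters $\{g_+,g_-\}$, $X'$ enters $g_-$ with probability $\frac34$ and $g_+$ otherwise. Given the joint past, each move of $X'$ follows $\pi$ and a permitted row. So $X'$ is admissible, and it always uses the row giving $L$ at $h$. Therefore
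$$\underline J(\pi)+\frac\gamma2\overline J(\pi)\le\sum_tw_t\,\mathbb E\Big[\underline r(X'_t)+\frac\gamma2\overline r(Y_t)\Big].\tag{3.3}$$

Let $F_t$ be the event that $X$ and $Y$ have met at or before the start of round $t$. On $F_t$ we have $X'_t=Y_t$, so by (3.2) the bracket is at most $1+\gamma=\frac\gamma2K-4\varepsilon^{-5}$. Off $F_t$ we have $X'_t=X_t$ and $\underline r(X_t)\le r(Z_t)+1_{\{\xi<t\}}$. Hence the expectation in (3.3) is at most
$$\mathbb E\,r(Z_t)+\frac\gamma2K+\mathbb P(\xi<t)-4\varepsilon^{-5}\,\mathbb P(F_t).$$
Since $\sum_tw_t\mathbb E\,r(Z_t)\le V_\theta(w)$, it is enough to prove that
$$\mathbb P(\xi<t)>2\varepsilon\quad\text{implies}\quad\mathbb P(F_t)\ge\varepsilon^5/4.\tag{3.4}$$

*Step 2: proof of (3.4).* Assume $\mathbb P(\xi<t)>2\varepsilon$ and put $\delta=\varepsilon^2/2$. Let $s$ be the first round for which $\mathbb P(\xi\le s)>\delta$ or $\mathbb P(\zeta\le s)>\delta$. Then $s<t$, so $F_{s+1}\subset F_t$.

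Suppose first that $\mathbb P(\xi\le s)>\delta$. For $n\le s$,
$$\mathbb P(Y_n=h)\ge\mathbb P(\zeta\ge n)\ge1-\delta\ge\tfrac12.$$
So in round $n$, $Y$ visits any given gate $(x,a')$ with $a'\ne a_n$ with probability at least $\frac12\cdot\frac12\cdot\frac18$. Also $\mathbb P(Y_{n+1}=h)\ge\frac14$, by way of $g_\pm$. On $\{\xi=n\}$, either $X$ visits such a gate in round $n$, or $X_{n+1}=h$. Conditioning on $X$ and using independence gives
$$\mathbb P(F_{s+1})\ge\delta/32\ge\varepsilon^5/4.$$

Otherwise $\mathbb P(\xi\le s)\le\delta<\mathbb P(\zeta\le s)$. The event $\{s<\xi<t\}$ has probability greater than $\varepsilon$, and on it $Z_1,\dots,Z_{s+1}$ are live. By (2.2), for $n\le s+1$ and $j=0,1$,
$$\mathbb P(X_n=u_j)\ge\mathbb P(Z_n=u_j)-\mathbb P(\xi<n)\ge\varepsilon^2-\delta=\delta.$$
By (2.1), the event $\{\zeta\le s,\ Y_{\zeta+1}\in\{u_0,u_1\}\}$ has probability at least $\varepsilon\delta$. Conditioning on $Y$ gives
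$$\mathbb P(F_{s+1})\ge\varepsilon\delta^2=\varepsilon^5/4.\qquad∎$$

When both ends are computed from the same state of $M_\theta$, the situation is simple.

**Lemma 3.2** *At every state of $M_\theta$, $H_T$ and $H_\beta$ converge to a common limit as $T\to\infty$ and $\beta\to1$.*

*Proof.* This is clear at $z_0$ and $z_1$. Start from any other state, and count rounds from the first visit to $h$ or to a state of $G_\theta$.

For any policy, take rows attaining the upper end, and replace the row at $h$ by the one giving $L$. The laws of the states at the starts of rounds do not change. So (3.2) gives $\underline v+\gamma\overline v\le1+\gamma+o(1)$, uniformly in the policy. A policy that always diverts earns $[L,K]$ in the limit, and $L+\gamma K=1+\gamma$. ∎

## 4 Asymptotic properties of $H_T$ and $H_\beta$

Put $b=(3K-L)/2$. To each $M_\theta$ attach two entry states with reward 0:

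* $s_\theta$ moves to the live states by a row of $\mathcal R$;
* $s'_\theta$ moves, with probability $\frac12$ each, to $h$ or to a new absorbing state with reward $2K-L$.

The models below consist of disjoint copies of these enlarged $M_\theta$, some further absorbing states, and a state $i_0$ with reward 0 that is never revisited. By Lemma 3.2, **$H_T$ and $H_\beta$ converge at every state other than $i_0$.**

Associate with $T$ the uniform weights of scale $N=\lfloor T/2\rfloor$, and with $\beta$ the geometric weights of scale $N=1/(1-\beta^2)$. Giving weight $w_t/2$ to both times of round $t$, and weight 0 to times 1 and 2, changes $(\omega_t)$ by $o(1)$ in the $\ell_1$ norm. We use these modified weights. The resulting error is uniform over policies.

A process in $s_\theta$ at time 2 then earns a subinterval of $[L,K]$ with lower end $\underline J$. A process in $s'_\theta$ at time 2 earns a subinterval of $[K,b]$ with upper end
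$$b+\tfrac12(\overline J-K).\tag{4.1}$$

Any interval $[c,c']$ can be offered at $i_0$ as a *constant action*. This action leads to two absorbing states with rewards $(3c-c')/2$ and $(3c'-c)/2$, each with probability in $[\frac14,\frac34]$.

**Theorem 4.1** *For every $\gamma>0$ there is a finite model, with fixed supports except at one state $i_0$, that has the following properties over Markov policies, deterministic or randomized.*

(i) *$\lim_{T\to\infty}H_T(i)$ and $\lim_{\beta\to1}H_\beta(i)$ exist for every state $i$, and*
$$\lim_{\beta\to1}H_\beta(i_0)=\lim_{T\to\infty}H_T(i_0)+0.02.$$

(ii) *Let $U$ be any continuous function on intervals with $U(I)>U(I')$ whenever $I>I'$. Then both limits below exist, and*
$$\lim_{T\to\infty}\sup_\pi U(v_T(\pi)_{i_0})<\lim_{\beta\to1}\sup_\pi U(v_\beta(\pi)_{i_0}).$$

*Proof.* At $i_0$ offer the constant actions
$$I_1=[0.45,\ b],\qquad I_2=[0.47,\ b-0.02/\gamma],$$
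and one action for each $\theta\in\Theta$. The rows of action $\theta$ are all distributions on $s_\theta$, $s'_\theta$ and an absorbing state with reward $0.47$. By (4.1), a policy beginning with action $\theta$ earns
$$\big[\min\{\underline J,\,0.47\},\ b+\tfrac12(\overline J-K)\big].\tag{4.2}$$
Randomizing the first action gives convex combinations of these intervals. All of them are at most $I^*=[0.47,b]$.

Consider discounting. We have $\frac{10}{21}-2\varepsilon>0.47$. So for $\beta$ near 1, Lemmas 2.2(iii) and 3.1(i) give a deterministic policy for which (4.2) equals $I^*$. The discounted limit in (ii) is therefore $U(I^*)$.

Consider a long finite horizon. By Lemmas 2.2(ii) and 3.1(ii),
$$\underline J+\tfrac\gamma2(\overline J-K)<0.43$$
for every $\theta\in\Theta$ and every policy. If $\underline J\le0.45$, then (4.2) is at most $I_1$. Otherwise $\frac12(\overline J-K)<-0.02/\gamma$, and (4.2) is at most $I_2$.

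So the finite-horizon limit in (ii) exists. For deterministic policies it is $\max\{U(I_1),U(I_2)\}$. For randomized policies it is the maximum of $U$ on the segment joining $I_1$ and $I_2$. Every point of this segment is $<I^*$, which proves (ii).

For $U([c,c'])=c+\gamma c'$ the two limits are $0.45+\gamma b$ and $0.47+\gamma b$. This proves (i). ∎

In this model the two ends are asymptotically compatible under discounting: for each $\beta$ near 1, a single policy nearly maximizes both at $i_0$. Over every long finite horizon they conflict by a fixed amount.

The next theorem uses no zero lower bound on any possible transition.

**Theorem 4.2** *Let $\gamma>0$, and optimize over Markov policies, deterministic or randomized.*

(i) *There is a model with fixed supports, 21 states and two actions, in which neither $H_T(i_0)$ nor $H_\beta(i_0)$ converges. For each, the upper and lower limits differ by more than $\frac13$.*

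(ii) *There is a finite model with fixed supports in which $H_T(i)$ converges for every state $i$, but*
$$\liminf_{\beta\to1}H_\beta(i_0)>\lim_{T\to\infty}H_T(i_0)+0.02.$$

*Proof.* Put $\eta=\varepsilon/((1+\gamma)(b-L))$. Now let action $\theta$ at $i_0$ lead to $s_\theta$ and $s'_\theta$, each with probability in $[\eta,1-\eta]$.

The two ends of the resulting interval are within $\eta(b-L)$ of $\underline J$ and of (4.1), respectively. Let $H^\theta$ be the supremum of $\underline v+\gamma\overline v$ over policies beginning with this action. Lemma 3.1 gives
$$V_\theta(w)-\varepsilon\le H^\theta-\gamma b\le V_\theta(w)+3\varepsilon.\tag{4.3}$$
The criterion is affine in the distribution of the first action, so randomizing that action gains nothing.

(i) Offer only $\theta=\frac12$. The model has $17+3+1=21$ states. By (4.3) and Lemma 2.2(i), for either kind of weights the lower limit is at most $\gamma b+7\varepsilon$ and the upper limit is at least $\gamma b+e^{-1}-3\varepsilon$.

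(ii) Offer all $\theta\in\Theta$ and the constant action $[0.45,b]$. For long finite horizons, Lemma 2.2(ii) gives $H^\theta\le\gamma b+0.427+o(1)$. Hence $H_T(i_0)\to\gamma b+0.45$. By Lemma 2.2(iii),
$$\liminf_{\beta\to1}H_\beta(i_0)\ge\gamma b+\tfrac{10}{21}-3\varepsilon>\gamma b+0.47.\qquad∎$$

**Corollary 4.1** *In the model of Theorem 4.2(i), the set of maximal elements of $\{v_T(\pi)_{i_0}\}_\pi$, viewed in the plane, has no Hausdorff limit as $T\to\infty$. The same holds for $v_\beta$ as $\beta\to1$.*

*Proof.* The attainable intervals form a continuous image of the compact set of policies. So the supremum in (1.1) is attained, necessarily at a maximal element. Convergence of the sets would force convergence of $H_T(i_0)$ or $H_\beta(i_0)$, respectively. ∎

## 5 Non-existence of average-optimal policies

Let $v(\pi)=\lim_{T\to\infty}v_T(\pi)$ when this limit exists. It is then the vector of average reward intervals of [11], where a stationary policy is called average-optimal if no stationary policy has a larger vector. We show that the corresponding notion over all Markov policies can be empty.

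Let $S=\{1,\dots,6\}$, with rewards $r=(0,1,1,1,1,5)'$ independent of the action. States 5 and 6 are absorbing. The other rows are as follows.

| state | action | rows |
|---|---|---|
| 1 | 1 | $q(1)\in[\frac12,1],\ q(2)\in[0,\frac12]$ |
| 1 | 2 | $q(5)=1$ |
| 2 | either | $q(2),q(3)\in[0,1]$ |
| 3 | 1 | $q(1)=q(5)=q(6)=\frac13$ |
| 3 | 2 | $q(5),q(6)\in[0,1]$ |
| 4 | either | $q(3),q(4)\in[0,\frac12],\ q(6)\in[0,1]$ |

A policy is described by the probabilities $x_t$ and $y_t$ of action 2 at time $t$ in states 1 and 3, respectively. Write $[\underline g_t(i),\overline g_t(i)]=v(f_t,f_{t+1},\dots)_i$.

**Lemma 5.1** *These limits exist for every randomized policy. They satisfy $\underline g_t(2)=1$, $\overline g_t(4)=5$ and*
$$\underline g_t(1)=1-\prod_{s\ge t}(1-x_s),\tag{5.1}$$
$$\underline g_t(3)=y_t+(1-y_t)\big(2+\tfrac13\underline g_{t+1}(1)\big),\tag{5.2}$$
$$\underline g_t(4)=\tfrac12\underline g_{t+1}(3)+\tfrac12\underline g_{t+1}(4)=\sum_{k\ge1}2^{-k}\underline g_{t+k}(3),\tag{5.3}$$
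$$\overline g_t(1)=x_t+(1-x_t)\max\big\{\overline g_{t+1}(1),\ \tfrac12\overline g_{t+1}(1)+\tfrac12\overline g_{t+1}(2)\big\},\tag{5.4}$$
$$\overline g_t(3)=5y_t+(1-y_t)\big(2+\tfrac13\overline g_{t+1}(1)\big).\tag{5.5}$$
*Moreover $\overline g_t(1)\ge1$ and $\overline g_t(2)\ge2$. If $\limsup_s y_s=1$, then $\overline g_t(2)=5$ for all $t$.*

*Proof.* Every row $q$ at a state $i$ satisfies $qr\ge r(i)$. So the expected reward of an admissible process is non-decreasing in time. Both ends of $v_T$ are therefore non-decreasing in $T$, and they converge.

Passing to the limit in backward induction gives
$$\underline g_t=\min_QQ\,\underline g_{t+1},\qquad\overline g_t=\max_QQ\,\overline g_{t+1},\tag{5.6}$$
where $Q$ ranges over the transition matrices possible under $f_t$. This yields (5.2)–(5.5) and $\overline g_t(4)=5$. A process can stay in state 2 forever, so $\underline g_t(2)=1$.

From state 1, action 2 forces an exit to a state of reward 1, as does any earlier exit. Monotonicity of expected rewards gives the lower bound in (5.1), and the row $q(1)=1$ attains it. The row $q(2)=\frac12$ makes the exit certain, so $\overline g_t(1)\ge1$.

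Finally, (5.6) gives $\overline g_t(2)\ge\overline g_s(3)$ for all $s>t$, and $\overline g_s(3)\ge2+3y_s$ by (5.5). ∎

**Theorem 5.1** *In this six-state model, for every randomized Markov policy $\pi$ there is a randomized Markov policy $\pi'$ with $v(\pi')>v(\pi)$. If $\pi$ is deterministic, $\pi'$ can be taken deterministic.*

*Proof.* We use Lemma 5.1 and the monotonicity of (5.6). Primes mark the values of $\pi'$.

*Case 1: $\sum_tx_t=\infty$.* Let $n$ be the first time with $x_n>0$, and replace $x_n$ by 0. By (5.1)–(5.3), no lower end changes. The maximum in (5.4) is at least $\frac32$, so $\overline g_n(1)$ increases strictly. The other values at time $n$ are unchanged, so no earlier value decreases. As $x_t=0$ for $t<n$, (5.4) carries the strict increase back to $\overline g_1(1)$.

*Case 2: $\limsup_ty_t=1$.* Choose $n\ge2$ with $y_n>0$, and replace $y_n$ by 0. Still $\overline g'_t(2)=5$ for all $t$. By (5.4) and (5.5), no upper end at time 1 changes. By (5.1)–(5.3), no lower end decreases, while $\underline g_n(3)$, and hence $\underline g_1(4)$, increases strictly.

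*Case 3: $\sum_tx_t<\infty$ and $\limsup_ty_t<1$.* Choose $n$ and $c>0$ such that $\underline g_t(1)\le\frac12$ and $y_t\le1-c$ for all $t\ge n$. By (5.2) and (5.3),
$$\underline g_n(4)\le\tfrac{13}6.$$
A process in state 1 at time $n+1$ can reach state 6 only through state 3. At its first visit there, it falls into state 5 with probability at least $c/3$. Hence
$$\overline g_{n+1}(1)\le5-\tfrac43c.$$

Let $\pi'$ agree with $\pi$ up to time $n$, take action 1 in both states for the next $m$ times, and take action 2 in both afterwards. Then $\underline g'_t(1)=1$ and $\overline g'_t(2)=5$ for all $t$, and
$$\underline g'_n(4)\ge\tfrac73(1-2^{-m}),\qquad\overline g'_{n+1}(1)\ge5-4\cdot2^{-m}.$$
For large $m$ these exceed $\underline g_n(4)$ and $\overline g_{n+1}(1)$. By (5.2), (5.4) and (5.5), every value of $\pi'$ at time $n$ is then at least that of $\pi$. By (5.6) the same holds at time 1, and (5.3) gives $\underline g'_1(4)>\underline g_1(4)$. ∎

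As a numerical illustration, the four stationary policies have the following values.

| $(f(1),f(3))$ | state 1 | state 2 | state 3 | state 4 |
|---|---|---|---|---|
| $(1,1)$ | $[0,3]$ | $[1,3]$ | $[2,3]$ | $[2,5]$ |
| $(1,2)$ | $[0,5]$ | $[1,5]$ | $[1,5]$ | $[1,5]$ |
| $(2,1)$ | $[1,1]$ | $[1,\frac73]$ | $[\frac73,\frac73]$ | $[\frac73,5]$ |
| $(2,2)$ | $[1,1]$ | $[1,5]$ | $[1,5]$ | $[1,5]$ |

No two are comparable, so all four are average-optimal in the sense of [11]. Using $(1,1)$ three times and $(2,2)$ afterwards earns
$$\big([1,\tfrac92],\ [1,5],\ [\tfrac73,\tfrac{10}3],\ [2,5]\big),$$
which strictly exceeds the first line of the table. By Theorem 5.1, this policy can be improved in turn, and so can every improvement of it.
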